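# On Sparse Unbalanced Optimal Transport with Quadratic Penalties: Exact Plans in an Almost Cubic Number of Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal transport between two measures with $n$ atoms, regularized by $\eta\|X\|_2^2$. Each marginal constraint is either imposed exactly or relaxed by a quadratic penalty with its own weight. This regularizer is used because the optimal plan has exact zeros, but no accuracy fixed in advance tells an iterative solver where they are. We give a randomized algorithm that returns the exact optimal plan of every feasible instance in an expected $n^{3+o(1)}$ arithmetic operations on real numbers. The bound does not depend on the costs, the masses, the penalty weights or $\eta>0$. The best previous data-independent bound that we know of is of order $n^6$. Ours matches, up to $n^{o(1)}$, the classical bound for unregularized transport. The main idea is to predict the solution from a few random relations among its dual variables. Although the plan can have $n^2$ entries on $n^2$ different scales, only $\widetilde O(n)$ predictions are needed in expectation. For Kullback–Leibler penalties we obtain an approximate solver. After a data-dependent initial stage, it reaches accuracy $\varepsilon$ with $O(\log\log(1/\varepsilon))$ exact solves.

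## 1 Introduction

Unbalanced Optimal Transport (UOT) replaces the marginal constraints of Optimal Transport (OT) by penalties. Both problems are usually regularized before they are solved. Entropy makes every entry of the plan positive, whereas the squared $\ell_2$ norm allows entries to vanish (Blondel et al., 2018; Essid and Solomon, 2018). Nguyen et al. (2023) combined this regularizer with Kullback–Leibler (KL) penalties. They sought a sparse solver whose cost depends only weakly on the penalty weight and the accuracy. We show that for quadratic penalties, the dependence on all numerical data can be removed.

**Notations:** We write $s_+=\max\{s,0\}$ and $\|X\|_2^2=\sum_{ij}X_{ij}^2$. The oscillation of a vector on a set is its maximum minus its minimum there. The symbol $\widetilde O$ hides powers of $\log n$. An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers.

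**Sparse Unbalanced Optimal Transport:** Given $C\in\mathbb R^{n\times n}$, $a,b\in\mathbb R^n$, $\eta>0$ and weights $\tau_i,\tau'_j\in(0,\infty]$, we consider

$$
\min_{X\ge0}\ \langle C,X\rangle+\eta\|X\|_2^2+\sum_i\frac{\tau_i}{2}\big((X\mathbf 1)_i-a_i\big)^2+\sum_j\frac{\tau'_j}{2}\big((X^\top\mathbf 1)_j-b_j\big)^2. \tag{1}
$$

An infinite weight stands for an equality constraint. Thus (1) includes the balanced and semi-relaxed problems, and UOT with squared $\ell_2$ or Pearson penalties. It also includes Euclidean projection onto a transportation polytope, such as the set of doubly stochastic matrices. If (1) is feasible, its minimizer is unique.

### 1.1 Open Problems and Motivation

**Identification of the support:** For smooth marginals and the quadratic cost, the size and location of the regularized support are now well understood (González-Sanz and Nutz, 2026). For a general finite instance, a positive entry can be arbitrarily small. An approximate solver therefore does not certify the support, even when it runs in almost linear time (Chen et al., 2022).

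**Dependence on the data:** Nguyen et al. (2023) state a bound of $\widetilde O((\|a\|_1+\|b\|_1)\kappa n^2)$ times a logarithm of $\tau/\varepsilon$ for KL penalties. Here $\kappa$ is the inverse of the smallest mass, so $(\|a\|_1+\|b\|_1)\kappa\ge 2n$. The bound is therefore at least cubic, and it can be arbitrarily large. In contrast, unregularized OT is solved exactly in $O(n^3\log n)$ operations (Orlin, 1993).

**The cost of regularization:** Unregularized problems have solutions supported on forests, a fact used by Orlin and by the UOT network simplex method of Agazzotti et al. (2026). The solution of (1) can use all $n^2$ pairs. Granot and Skorin-Kapov (1990) solve it in a number of operations that depends on the quadratic coefficients. Cosares and Hochbaum (1994) treat quadratic transportation with a fixed number of sources.

Végh (2016) gave the first strongly polynomial algorithm for general convex quadratic flows, with running time $O(m^4\log m)$ on $m$ arcs. It has $O(m\log n)$ phases of $O(m)$ shortest path computations each. On the uncapacitated network of (1), this count alone gives $O(n^6\log n)$. We ask whether the regularized problem can be solved at the cost of the linear one.

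### 1.2 Contributions

**Theorem 1.** *There is a randomized algorithm that returns the exact minimizer of every feasible instance of (1) in an expected $n^{3+o(1)}$ operations.*

Following Orlin and Végh, we alternate between gaining precision and solving a trial system in order to skip scales. The new ingredients are as follows.

- **Random prediction.** Végh's analysis makes progress one arc at a time. We build the trial system from randomly selected relations that hold at the current precision. A wrong prediction either refutes a selected relation or joins two components of the support. This happens only $\widetilde O(n)$ times in expectation.
- **Low-rank trial systems.** Up to $n^2$ arcs enter the trial systems, but the changes to their matrices have expected total rank $\widetilde O(n)$.
- **Almost quadratic rounds.** We gain a polynomial factor of precision, and locate the next relevant scale, in amortized $n^{2+o(1)}$ operations.
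- **KL penalties.** Theorem 1 can serve as a Newton step for the objective of Nguyen et al. (2023). This gives a doubly logarithmic dependence on the accuracy, plus a data-dependent number of initial steps (Theorem 10).

Table 1: Exact algorithms with data-independent operation counts.

| Algorithm | Problem | Operations |
|---|---|---|
| Orlin (1993) | Unregularized OT | $O(n^3\log n)$ |
| Végh (2016) | (1) | $O(n^6\log n)$ for the shortest path computations |
| This paper | (1) | $n^{3+o(1)}$ in expectation |

**Paper Organization:** Section 2 gives the optimality equations and the algorithms we use as black boxes. Section 3 proves Theorem 1, Section 4 treats KL penalties, and Section 5 concludes. The appendices contain the supplementary lemmas and one deferred proof.

## 2 Background

### 2.1 Optimality Equations

Let $V$ consist of the rows and columns, with an arc $e=(i,j)$ from each row to each column. Put

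$$c_{ij}=\frac{C_{ij}}{2\eta},\qquad d_i=a_i,\quad d_j=-b_j,\qquad w_i=\frac{2\eta}{\tau_i},\quad w_j=\frac{2\eta}{\tau'_j}.$$

For a flow $x$, let $\operatorname{div}x$ be outflow minus inflow. For $p\in\mathbb R^V$, define the *tension* of an arc $e=(u,v)$ and the *residual* by

$$z_e(p)=p_u-p_v-c_e,\qquad \rho(p)=d-wp-\operatorname{div}z(p)_+ ,$$

where $wp$ is the entrywise product. The KKT conditions say that the minimizer of (1) is $x^*=z(p^*)_+$, where

$$\rho(p^*)=0. \tag{2}$$

We fix one solution $p^*$ and write $z^*=z(p^*)$. We also use (2) on other digraphs. There too it is solvable exactly when the corresponding quadratic program is feasible, and feasibility does not depend on $c$.

### 2.2 Algorithmic Tools

We use three randomized algorithms on digraphs with at most $N$ nodes. Each succeeds with high probability.

**(T1) Convex flows** (Chen et al., 2022, Section 10). Consider a feasible flow problem with $O(N^2)$ arcs and convex quadratic or linear arc costs. Suppose that all capacities, demands and coefficients are rationals with numerators and denominators at most $N^{O(1)}$. For each constant $\gamma$, a feasible flow within $N^{-\gamma}$ of the optimal cost can be found in time $N^{2+o(1)}$.

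**(T2) Real shortest paths** (Li et al., 2026). If real arc lengths create no negative cycle, distances from a source can be found in $N^{2+o(1)}$ operations. By imposing a time limit and checking the output, we can also test for negative cycles and solve systems of difference constraints.

**(T3) Low-diameter decomposition** (Bernstein et al., 2022). Given nonnegative integer weights $\omega_e$ and a bound $D$, one can remove arcs in time $\widetilde O(N^2)$ so that nodes which remain strongly connected are within distance $D$ in the original graph. Arc $e$ is removed with probability $O(\omega_e\log^2N/D+N^{-10})$.

## 3 Complexity Analysis of Exact Sparse UOT

### 3.1 List of Quantities and Assumptions

Our only assumption is that (1) is feasible. Let $N=\max\{2n,32\}$ and $\bar w_v=\min\{1,w_v\}$. Define

$$
\operatorname{err}(p)=\max\Big\{\|z(p)_+-x^*\|_\infty,\ \max_v\bar w_v|p_v-p_v^*|\Big\},\qquad
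\operatorname{res}(p)=\max_v\frac{|\rho_v(p)|}{1+w_v}.
$$

Let $\operatorname{rk}(s)$ be the number of arcs in a spanning forest of $\{e:x_e^*>s\}$, ignoring directions. This is a nonincreasing function with values in $[0,N)$.

Suppose that $\operatorname{err}(p)\le\Delta$, and let $F=\{e:z_e(p)>2\Delta\}$. The *components* of $(p,\Delta)$ are the connected components of $(V,F)$. An arc is *inner* if its ends lie in one component, and *outer* otherwise. Since $|z_e(p)-z_e^*|\le\Delta$ on $F$,

$$
\{x^*>3\Delta\}\subseteq F\subseteq\{x^*>\Delta\},\qquad p^*-p\text{ has oscillation at most }N\Delta\text{ on each component.} \tag{3}
$$

For a component $K$, let $W_K=\sum_{v\in K}w_v$, and let $f_K$ be the net outflow of $x^*$ from $K$. Given a reference vector $q$, put $\beta_K=\sum_{v\in K}(d_v-w_vq_v)$. Let $\pi_K^*$ be the $w$-weighted mean of $p^*-q$ on $K$, or its plain mean if $W_K=0$. Summing (2) over $K$ gives

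$$f_K=\beta_K-W_K\pi_K^*. \tag{4}$$

### 3.2 Properties of the Optimality Equations

The next two lemmas hold on any digraph with at most $N$ nodes and at most $N$ arcs at each node. Lemma 2(a) does not need the degree bound.

**Lemma 2.**

*(a) For all $p,q$, each $|z_e(p)_+-z_e(q)_+|$ and each $w_v|p_v-q_v|$ is at most $\|\rho(p)-\rho(q)\|_1$.*

*(b) For every $p$ there is $q$ with $\|q-p\|_\infty\le2\operatorname{res}(p)$ and $\|\rho(q)\|_1\le5N^2\operatorname{res}(p)$.*

*(c) We have $\operatorname{res}(p)\le2N\operatorname{err}(p)$ and $\operatorname{err}(p)\le N^3\operatorname{res}(p)$.*

**Proof.** (a) Let $h=p-q$ and $y=z(p)_+-z(q)_+$. Then $\operatorname{div}y+wh=\rho(q)-\rho(p)$, and a nonzero $y_{uv}$ has the sign of $h_u-h_v$. Sum this identity over $S=\{h>s\}$ or $S=\{h<-s\}$, where $s\ge0$. All terms on the left have the same sign, so

$$\sum_{e\text{ crossing }S}|y_e|+\sum_{v\in S}w_v|h_v|\le\|\rho(p)-\rho(q)\|_1.$$

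Every arc with $y_e\ne0$ crosses such a set, and every node with $h_v\neq0$ belongs to one.

(b) Let $r=\operatorname{res}(p)$. Obtain $q$ by adding $\rho_v(p)/w_v$ to $p_v$ whenever $w_v\ge1$. Coordinates move by at most $2r$, and flows by at most $4r$. Hence $|\rho_v(q)|\le2r+4Nr$ at every node.

(c) The first bound follows by subtracting $\rho(p^*)=0$ and using $w_v/(1+w_v)\le\bar w_v$. Parts (a) and (b) give $\operatorname{err}(p)\le5N^2r+4r\le N^3r$. ∎

By part (a), $\operatorname{err}$ does not depend on the choice of $p^*$.

**Lemma 3.** *Suppose that $q$ solves (2) with costs $c'$ in place of $c$. Then (2) with costs $c$, and the same $d$ and $w$, has a solution $p$ with $\|p-q\|_\infty\le N\|c-c'\|_\infty$.*

**Proof.** Choose a solution $p$ closest to $q$ in $\ell_1$. Put $h=p-q$ and $\epsilon=\|c-c'\|_\infty$, and let $z,z'$ be the tensions in the two systems.

Suppose that $\max h>N\epsilon$. Among $0$ and the positive values of $h$, two consecutive values differ by more than $\epsilon$. Let $S$ be the set of nodes above this gap. Then $z>z'$ on arcs leaving $S$, and $z<z'$ on arcs entering $S$.

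The difference of the two equations, summed over $S$, consists of nonnegative terms with sum zero. Hence $w=0$ on $S$, leaving arcs have $z\le0$, and entering arcs have $z<0$. Lowering $p$ slightly on $S$ then gives a closer solution, a contradiction. The bound on $\min h$ is symmetric. ∎

### 3.3 Gaining Precision

**Proposition 4.** *Fix an integer $\gamma\ge1$. Given $p$ and $\Delta>0$ with $\operatorname{err}(p)\le\Delta$, a vector of error at most $\Delta N^{-\gamma}$ can be found with high probability in $(1+k)N^{2+o(1)}$ operations, where*

$$k=\operatorname{rk}(\Delta N^{-\gamma-12})-\operatorname{rk}(7\Delta).$$

The proof is in Appendix B. One cannot simply apply (T1), because a tiny flow between components may have to cross an arc of huge cost. We show that $O(k)$ components meet all such flows. Shortest paths from and to them bring every component near its correct level, and (T1) then finishes the step.

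### 3.4 Predicting the Solution

The algorithm runs in rounds. Each round starts with a pair $(p,\Delta)$ such that $\operatorname{err}(p)\le\Delta$. The value of $\Delta$ will fall by a factor of at least $N$ per round, so by (3) components can only merge.

**Blocks:** Each component is partitioned into *blocks* whose sizes are distinct powers of two. We start from singletons. When components merge, we repeatedly unite two of their blocks of equal size. Write $B(v)$ for the block of $v$.

For nodes $u,v$ on opposite sides, let $z_{uv}$ denote the tension of the arc joining them. Define

$$
g(u,v)=\Big|z^*_{uv}-\min\big\{0,\ \max_{u'}z^*_{u'v}\big\}\Big|,
$$

where $u'$ ranges over the nodes of $B(u)$ on the same side as $u$. Considering the two signs of $z^*_{uv}$ shows that

$$g(u,v)\le|z^*_{uv}|. \tag{5}$$

**Relations:** A *relation* is an equation prescribing the difference of two potentials. We view it as an edge between the two nodes. It has a nonnegative *defect*, and $p^*$ violates it by at most twice the defect. Relations come in two kinds of pools.

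- Each block $B$ has a *wedge pool*. Take distinct $u,u'\in B$ on one side and any $v\in V$ on the other side. The pool contains the relation $z_{uv}=z_{u'v}$, with defect $\max\{g(u,v),g(u',v)\}$. The potential of $v$ cancels, so this relation joins $u$ and $u'$.
- There is a *link pool* $(v,B)$ whenever $v$ and $B$ lie in the same component and $|B(v)|\le|B|$. It contains the relations $z_{uv}=0$ for $u\in B$ opposite to $v$, with defects $|z^*_{uv}|$.

The defects in a pool are unknown, but they stay fixed while the pool exists. We can compare them exactly with a suitable threshold.

**Lemma 5.** *In $\widetilde O(N^2)$ operations we can choose $t\in[3\Delta,N^4\Delta]$ and determine which values $g(u,v)$ are at most $t$. We can also determine, for each inner arc, whether $z_e^*<-t$, $|z_e^*|\le t$ or $z_e^*>t$.*

**Proof.** By (3), inner tensions are known to within $N\Delta$. So $g(u,v)$ is known to within $2N\Delta$ if $u$ and $v$ share a component.

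Otherwise all $z^*_{u'v}$ in the definition of $g(u,v)$ are at most $3\Delta$. Then $g(u,v)$ is within $3\Delta$ of $\max_{u'}z^*_{u'v}-z^*_{uv}$. This quantity involves only potential differences inside $B(u)$, so it is known to within $N\Delta$.

We thus have fewer than $N^2$ estimates of the values $g(u,v)$ and $|z_e^*|$, each accurate to $2N\Delta$. One of the numbers $5jN\Delta$, $1\le j\le N^2$, is more than $2N\Delta$ away from all of them. Take it as $t$. ∎

Call a relation *live* if its defect is at most $t$. When a pool is created, its relations receive independent uniform random priorities. In each round we *select*:

- from each wedge pool, the minimum-priority spanning forest of its live relations;
- from each link pool, the live relation of minimum priority, if there is one.

The connected components of the graph of all selected relations are called *frames*. Each frame lies inside a component.

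**Lemma 6.**

*(a) If $u,u'$ lie in one block and $|z^*_{uv}|,|z^*_{u'v}|\le t$ for some $v\in V$, then $u,u'$ lie in one frame.*

*(b) Every inner arc with $|z_e^*|\le t$ has both ends in one frame.*

**Proof.** In (a), the wedge through $v$ is live by (5), so the selected forest connects $u$ and $u'$. For (b), name the ends $u,v$ so that $|B(v)|\le|B(u)|$. The link pool $(v,B(u))$ has a live relation, so it selects one, joining $v$ to some $u'$. Now apply (a). ∎

**The trial system:** Let $P$ be the set of inner arcs with $z^*_e>t$. Let $z_P$ equal $z$ on $P$ and zero elsewhere. Obtain $w'$ from $w$ by giving weight one to a marked node in each component with $W_K=0$.

Let $\Pi$ be the orthogonal projector onto vectors that are constant on frames. Let $L$ be the Laplacian of $P$ plus $\operatorname{diag}(w')$, and put

$$M=\Pi L\Pi+I-\Pi.$$

By Lemma 6(b), every arc of $F$ belongs to $P$ or lies within a frame. So $P$ connects the frames of each component, and $M$ is positive definite.

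Choose $q^0$ satisfying the relations of a spanning forest of the selected graph. Given $M^{-1}$, we can find in $O(N^2)$ operations the unique $q\in q^0+\operatorname{range}\Pi$ with

$$\Pi\big(d-w'q-\operatorname{div}z_P(q)\big)=0. \tag{6}$$

The quality of this prediction is governed by

$$\delta=\max\{\text{defects of selected relations},\ \ x_e^*\text{ for outer arcs }e\},$$

where an empty maximum is zero. Note that $\delta\le t$. Live relations that were not selected do not enter $\delta$, even if their defects are much larger.

**Proposition 7.** *Given $M^{-1}$, a vector $p'$ with $\operatorname{err}(p')\le N^{O(1)}\delta$ can be found with high probability in $N^{2+o(1)}$ operations. The algorithm does not need to know $\delta$.*

**Proof.** *Step 1: potentials within components.* On each component with $W_K=0$, shift $p^*$ so that it vanishes at the marked node. Call the result $p^\dagger$. It has the same inner tensions as $p^*$, and $w'p^\dagger=wp^*$.

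An inner arc outside $P$ either carries no optimal flow or lies within a frame. In both cases it contributes nothing to $\Pi\operatorname{div}x^*$. Comparing (2) and (6), we find that $h=q-p^\dagger$ satisfies

$$\Pi Lh=\Pi\operatorname{div}x^*_{\rm outer}.$$

The oscillation of $h$ on a frame is at most $2N\delta$. On each frame, replace $h$ by its $w'$-weighted mean, or by its plain mean if the weights vanish. Call the result $\bar h$. The sums of $L\bar h$ over frames have total absolute value at most $3N^3\delta$.

Now contract the frames and apply Lemma 2(a), writing the linear law on each arc of $P$ as $s=s_+-(-s)_+$. It shows that $\bar h$ changes by at most $3N^3\delta$ along each arc of $P$. Therefore $q-p^*$ has oscillation at most $\delta':=N^5\delta$ on each component.

*Step 2: levels of the components.* Contract the components and give each outer arc the length $\ell_e=-z_e(q)$. Define $\beta_K$ and $\pi_K^*$ with reference vector $q$. For an arc $e$ from $K$ to $K'$,

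$$\pi^*_K-\pi^*_{K'}\le z_e^*-z_e(q)+2\delta'\le\ell_e+3\delta'. \tag{7}$$

So $\ell+3\delta'$ has no negative cycle. Lemma 12 in Appendix A finds $t_1\in[0,N^{O(1)}\delta']$ such that $\ell+t_1$ has none. Let $\operatorname{dist}$ denote distance under $\ell+t_1$.

We next find the least $t_2\ge0$ for which the following system is feasible:

$$\pi_K-\pi_{K'}\le\ell_e+t_1\ \text{ on outer arcs},\qquad \Big|\pi_K-\frac{\beta_K}{W_K}\Big|\le t_2\Big(1+\frac1{W_K}\Big)\ \text{ if }W_K>0. \tag{8}$$

Feasibility is equivalent to

$$\frac{\beta_K}{W_K}-\frac{\beta_{K'}}{W_{K'}}-\operatorname{dist}(K,K')\le t_2\Big(2+\frac1{W_K}+\frac1{W_{K'}}\Big)$$

for all pairs with positive weights. By (4), (7) and $|f_K|\le N^2\delta'$, these inequalities hold for $t_2=N^2\delta'$.

To find the least value, start at $t_2=0$. One shortest path computation lists all $K$ for which some inequality with first index $K$ fails. Choose one such $K$ at random. A second computation gives the least $t_2$ satisfying all its inequalities, and we raise $t_2$ to that value. The list halves in expectation, so $O(\log N)$ repetitions suffice with high probability. Then solve (8) by (T2).

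*Step 3: the error.* Set $p'_v=q_v+\pi_K$ for $v\in K$. Inner tensions are correct to within $\delta'$. On outer arcs, $z_e(p')\le t_1$ and $x_e^*\le\delta$. If $w_v>0$, then (4) and (8) give

$$\bar w_v|p'_v-p^*_v|\le\delta'+\min\{1,W_K\}\,|\pi_K-\pi_K^*|\le\delta'+2t_2+|f_K|.$$

All these quantities are at most $N^{O(1)}\delta$. ∎

### 3.5 The Exact Algorithm

**Algorithm Description:** By Proposition 7 and Lemma 2(c), there is an absolute integer constant $\gamma_0$ such that

$$\operatorname{err}(p')\le N^3\operatorname{res}(p')\le N^{\gamma_0}\delta. \tag{9}$$

The residual of a wrong prediction therefore tells us how far to refine it.

> **Algorithm 1: Exact-UOT**
>
> 1. Set $p=0$ and $\Delta=N^3\operatorname{res}(p)$. If $\Delta=0$, return $z(p)_+$.
> 2. From $(p,\Delta)$, update the components, blocks and pools. Choose $t$ by Lemma 5 and select the relations.
> 3. Update $M^{-1}$ and compute $p'$ by Proposition 7.
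> 4. If $\rho(p')=0$, return $z(p')_+$.
> 5. Put $\Delta'=N^3\operatorname{res}(p')$. Apply Proposition 4 to $(p',\Delta')$ with $\gamma=\gamma_0+5$, and call the result $p$.
> 6. Set $\Delta=\Delta'N^{-\gamma}$ and go to line 2.

**Complexity Analysis:** For now, we count only up to the first failure of a randomized subroutine. By (9), the next round has

$$\Delta_{\rm new}\le\delta N^{-5}\le\Delta/N,\qquad 3\Delta_{\rm new}\le t_{\rm new}\le\delta/N<t. \tag{10}$$

In particular, the set of live relations in a pool only shrinks.

**Lemma 8.** *The expected number of rounds is $O(N\log^3N)$. So is the expected total number of relations that enter or leave the selection.*

**Proof.** When several components merge into one, let $s$ be the number of nodes outside a largest one. The component of each such node at least doubles in size. The values of $s$ therefore sum to at most $N\log_2N$. Blocks of any fixed size are disjoint, so the sizes of all blocks ever created sum to $O(N\log N)$.

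A link pool $(v,B)$ is created only if $B$ is new or $v$ has just joined the component of $B$. At any time, $B$ has fewer than $2|B|$ link pools. New blocks thus account for $O(N\log N)$ pools in total. At a merger, surviving blocks from outside the largest old component account for at most $2s$ pools. Nodes $v$ from outside it account for $O(s\log N)$. So $O(N\log^2N)$ link pools are created.

Regard a wedge pool as a graphic matroid of rank less than $|B|$, and a link pool as a matroid of rank at most one. The ranks of all pools sum to $O(N\log^2N)$.

Order each pool by increasing defect. This order is determined before the priorities are drawn, and the live set is always a prefix of it. A selected relation lies in the minimum-priority basis of a prefix. It therefore also lies in the minimum-priority basis of the prefix that ends at it. By Lemma 11, a pool of rank $r$ ever selects only $O(r\log N)$ relations in expectation. A selected relation stays selected until it dies or its pool disappears. This proves the second claim.

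In a round that does not terminate, $\delta>0$. If an outer arc attains $\delta$, then (3) and (10) force a merger in the next round. Otherwise a selected relation attains $\delta$, and by (10) it leaves the selection. This proves the first claim. ∎

**Lemma 9.** *The ranks of the differences between consecutive matrices $M$ have expected sum $O(N\log^3N)$.*

**Proof.** Let $L^*$ be the Laplacian of all inner arcs with $z_e^*>0$, plus $\operatorname{diag}(w')$. By Lemma 6(b), $\Pi L\Pi=\Pi L^*\Pi$. We change $L^*$ first and $\Pi$ second.

Keep the marked nodes fixed except at mergers. Then $L^*$ changes only at mergers. Consider one, with $s$ as in Lemma 8 and largest old component $K$. The weights $w'$ change at $O(s)$ nodes.

Each newly included arc was outer in the previous round, so $0<z_e^*\le t_{\rm old}$. It has an end $v$ outside $K$. By Lemma 6(a), all such arcs between $v$ and a given old block of $K$ end in one old frame. Hence the new arcs touch $O(s\log N)$ old frames inside $K$ and at most $s$ outside. It follows that $\Pi_{\rm old}L^*\Pi_{\rm old}$ changes by a matrix of rank $O(s\log N)$.

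Adding or removing one relation changes $\Pi$ by rank at most one, and so changes $M$ by rank at most three. Now apply Lemma 8. ∎

**Proof of Theorem 1.** Any returned plan satisfies (2) and is therefore optimal. It remains to add up the costs.

*Selection.* For each pair of same-side nodes in a block, store its wedges in priority order, with a pointer to the first live one. Over all blocks, $\sum|B|^2\le2N^2$. Building the lists and advancing the pointers thus costs $\widetilde O(N^3)$ in total. The rest of line 2 costs $\widetilde O(N^2)$ per round.

*Linear algebra.* We form $M$ in $O(N^2)$ operations by averaging over frames, and invert the first one directly. If a later one differs from its predecessor by rank $r$, Gaussian elimination factors the difference in $O((r+1)N^2)$ operations. The Woodbury formula updates the inverse at the same cost. By Lemma 9, the expected total is $\widetilde O(N^3)$.

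*Prediction and refinement.* A round costs $(1+k)N^{2+o(1)}$ by Propositions 4 and 7. By (10), the successive values of $\Delta'$ fall by factors of at least $N$. Each jump of $\operatorname{rk}$ is therefore counted in $O(1)$ rounds, so $\sum k=O(N)$. By Lemma 8, the expected total is $N^{3+o(1)}$.

Finally, stop a run that exceeds a large constant times this bound, or that meets an undefined operation, and start again. There are polynomially many subroutine calls, each successful with high probability. By Markov's inequality a run succeeds with constant probability. ∎

## 4 Approximability of KL-Penalized Sparse UOT

For positive $a,b,\tau,\eta$, Nguyen et al. (2023) consider

$$\min_{X\ge0}\ \langle C,X\rangle+\eta\|X\|_2^2+\tau\,\mathbf{KL}(X\mathbf 1\|a)+\tau\,\mathbf{KL}(X^\top\mathbf 1\|b).$$

Their duality lemma shows that the solution is $X_{ij}=(u_i^*+v_j^*-C_{ij})_+/(2\eta)$, with marginals $a_ie^{-u_i^*/\tau}$ and $b_je^{-v_j^*/\tau}$. These equations involve exponentials, and we do not solve them exactly. In this section we also allow evaluations of $\exp$ and $\log$.

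**Theorem 10.** *Let $0<\varepsilon<1/4$ and*

$$\Gamma=1+\frac{\|C\|_\infty+\eta}{\tau}+\log\Big(n+\frac{n\|C\|_\infty}{\eta}\Big)+\|\log a\|_\infty+\|\log b\|_\infty .$$

*Potentials within $\varepsilon\tau$ of $(u^*,v^*)$ in the maximum norm can be found in an expected $n^{3+o(1)}(\Gamma+\log\log(1/\varepsilon))$ operations.*

**Proof.** Put $p_i=u_i/(2\eta)$, $p_j=-v_j/(2\eta)$ and $\lambda=2\eta/\tau$. The optimality equations become $\operatorname{div}z(p)_+=s(p)$, where

$$s_i(p)=a_ie^{-\lambda p_i},\qquad s_j(p)=-b_je^{\lambda p_j}.$$

In this proof, $p^*$ denotes their solution. Given $p$, replace $s$ by its tangent at $p$. The result is (2) with $w=\lambda|s(p)|>0$ and $d=s(p)+wp$. Let $p'$ be the solution found by Algorithm 1.

At a node $v$ maximizing $p'-p^*$, the net outflow under $p'$ is at least that under $p^*$. With $E=\lambda\|p-p^*\|_\infty$, this gives

$$w_v(p'_v-p_v^*)\le s_v(p)-w_v(p_v^*-p_v)-s_v(p^*)\le|s_v(p)|\,(e^E-1-E).$$

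The same argument applies at a minimizing node. Hence $\lambda\|p'-p^*\|_\infty\le E^2$ whenever $E\le1$.

This comparison at extreme nodes also shows that changing the logarithms of the masses by at most $1/4$ changes $\lambda p^*$ by at most $1/4$.

Start from $p_i=\|c\|_\infty+1$ and $p_j=0$. The entries of $z(p)$ lie in $[1,1+\|C\|_\infty/\eta]$. So $p$ is optimal for explicit positive masses whose logarithms are $O(\Gamma)$ in absolute value. Move these logarithms to $(\log a,\log b)$ in $O(\Gamma)$ steps of size at most $1/4$, with one tangent solve after each step. This maintains $E\le1/4$. Another $O(\log\log(1/\varepsilon))$ solves give $E\le\varepsilon$. ∎

## 5 Conclusion

With quadratic or hard marginal constraints, the squared $\ell_2$-regularized plan can be computed exactly in an expected $n^{3+o(1)}$ operations. The number of rounds is governed by the dimension of the dual problem rather than by the size of the support.

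The result counts arithmetic operations, and we have not analyzed bit complexity. Its subroutines are not intended for practical use, and we report no experiments. The proof uses the same coefficient $\eta$ on every entry. Whether the bound extends to arbitrary entrywise coefficients remains open.

## Appendix A. Supplementary Lemmas

### A.1 Random Bases

The following is a variant of the sampling lemma of Karger et al. (1995).

**Lemma 11.** *Let $e_1,\dots,e_m$ be the elements of a matroid of rank $r\ge1$, with independent uniform priorities in $[0,1]$. The expected number of $j$ such that $e_j$ lies in the minimum-priority basis of $\{e_1,\dots,e_j\}$ is at most $r(1+\ln m)$.*

**Proof.** Let $\varphi_j(s)$ be the probability that $e_j$ is not spanned by the earlier elements of priority below $s$. The expectation equals $\int_0^1\sum_j\varphi_j(s)\,ds$. Now scan the elements in order and keep those of priority below $s$. The rank increases at step $j$ with probability $s\varphi_j(s)$. Thus $\sum_j\varphi_j(s)\le\min\{m,r/s\}$, and integration gives the bound. ∎

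### A.2 The Scale of the Negative Cycles

The next proof combines (T3) with hop-limited distances from random centers, a device also used by Fineman (2024).

**Lemma 12.** *Let $G$ be a digraph with at most $N$ nodes, $O(N^2)$ arcs and real lengths $\ell$. Let $t^*\ge0$ be least such that $\ell+t^*$ has no negative cycle. A number in $[t^*,N^{O(1)}t^*]$ can be found with high probability in $N^{2+o(1)}$ operations.*

**Proof.** Keep only the shortest of any parallel arcs. Suppose that a set $A$ of nodes meets all negative cycles. We describe a stage that finds $\alpha\in[0,N^{O(1)}t^*]$ and $A'\subseteq A$ with $|A'|\le|A|/2$, such that $A'$ meets all negative cycles of $\ell+\alpha$. We then replace $(\ell,A)$ by $(\ell+\alpha,A')$, which does not increase $t^*$. Starting with all nodes, $O(\log N)$ stages suffice, and we return the sum of the values $\alpha$. By (T2) we can stop as soon as $t^*=0$, so assume $t^*>0$.

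*Two subgraphs.* For $s\ge t^*$, use potentials to reweight $\ell+s$ to nonnegative lengths. Let $H_s$ consist of the arcs of reweighted length at most $2Ns$. For the analysis only, let $G_s$ consist of the arcs on cycles of $\ell$-length at most $s$.

Then $G_s\subseteq H_s$, and a closed walk of $j$ arcs in $H_s$ has $\ell$-length at most $2Nsj$. Consequently:

1. every negative cycle lies in $H_s$;
2. every closed walk in $H_s$ lies in $G_{2N^2s}$;
3. every closed walk of at most $2N$ arcs in $G_{2N^2s}$ has length at most $8N^4s<N^5s$.

The graphs $G_s$ are nested, so there are at most $N^2+1$ of them.

*One stage.* Call an arc entering $A$ a *hop*, and let $D$ be a large constant times $\log^3N$. Begin with one cluster containing all nodes, $A'=\emptyset$ and $\alpha=0$. Discard clusters that miss $A$, and process all remaining clusters $U$ together as follows.

First, sample $O(\log N)$ centers from $U\cap A$. For each center and each $u\in U$, let $d^+(u)$ and $d^-(u)$ be the least lengths of walks in $G[U]$ from and to the center with at most $2D$ hops. Since $G-A$ has no negative cycle, (T2) computes these on $2D+1$ copies of the clusters, with hops leading from one copy to the next.

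Second, call a finite value $d^+(u)+d^-(u)$ *small* if it is less than $N^5t^*$. Binary search with (T2) identifies all small values. Let $N^5s$ be the least finite value that is not small, or take $s=\max|\ell_e|$ if there is none. Then $s\ge t^*$, and every value below $N^5s$ is small.

Third, apply (T3) to the disjoint union of the graphs $H_s[U]$. For this purpose, split each node of $A$ into an arc of weight one, and give all other arcs weight zero. With high probability only arcs of weight one are removed. Add the corresponding nodes to $A'$.

Finally, each strong component of $H_s[U]-A'$ containing at most half of $U\cap A$ becomes a new cluster. There may also be one strong component $Z$ containing more than half. We dispose of it by increasing $\alpha$.

*The large component.* By (T3) and property 2, $Z$ lies in a ball of $G_{2N^2s}[U]$. Here a ball consists of the nodes within $D$ hops of a given node in both directions. Over all $s$ there are $O(N^3)$ such balls, and they are determined before the centers are drawn. With high probability, every ball containing more than half of $U\cap A$ contains a center.

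So some center reaches every $u\in Z$, and is reached from it, by simple paths in $G_{2N^2s}[U]$ with at most $2D$ hops. By property 3, all its values on $Z$ are small. We take any center whose values on $Z$ are all small.

A closed walk of $j$ arcs has length at least $-jt^*$, and the walks defining $d^\pm$ can be taken with $O(DN)$ arcs. Hence every arc $(u,u')$ inside $Z$ satisfies

$$d^+(u')-d^+(u)-\ell_{uu'}\le d^+(u')+d^-(u')+O(DN)\,t^*\le N^{O(1)}t^*.$$

Raise $\alpha$, if necessary, to the largest left-hand side. Then $\ell+\alpha$ has no negative cycle in $G[Z]$.

*Conclusion.* No cluster remains after $O(\log N)$ levels. By property 1, a negative cycle of $\ell$ that avoids $A'$ stays in one strong component at each level. It meets $A$, so it ends up inside some $Z$. It is therefore nonnegative under $\ell+\alpha$.

By (T3), $\mathbb E|A'|=O(|A|\log^3N/D)\le|A|/4$. We repeat the stage until $|A'|\le|A|/2$. In total we make polylogarithmically many calls to (T2) and (T3), on graphs with $\widetilde O(N)$ nodes. ∎

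### A.3 Solving Near a Given Point

**Lemma 13.** *Let $\hat p$ and $0<r\le R\le N^{O(1)}r$ be given. Suppose that some $\tilde p$ with $\|\tilde p-\hat p\|_\infty\le R$ has $\operatorname{res}(\tilde p)\le r$. Then a vector $p$ with $\operatorname{res}(p)\le N^3r$ can be found with high probability in $N^{2+o(1)}$ operations.*

**Proof.** Translate and scale so that $\hat p=0$ and $r=1$, and round $R$ up to an integer. Let $Q=[-6R,6R]^V$.

*Bounding the data.* Delete the arcs with $c_e>12R$. Raise costs below $-12R$ to $-12R$, moving the constant flow thus removed into $d$. This leaves $\rho$ unchanged on $Q$, and all divergences on $Q$ are now $O(RN)$.

Let $T$ be a large power of $N$. If $w_v>T$, multiply $w_v$ and $d_v$ by $T/w_v$. The hypothesis gives $|d_v/w_v|=O(RN)$ at such a node. So on $Q$, both the old and the new value of $\rho_v/(1+w_v)$ are within $O(RN/T)$ of $d_v/w_v-p_v$.

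Using the hypothesis again at the other nodes, all data are now at most $N^{O(1)}$ in absolute value. Round them, by binary search, to a sufficiently fine grid of spacing $N^{-O(1)}$, making every $w_v$ positive. Altogether $\operatorname{res}$ changes by at most $1$ on $Q$. By Lemma 2(b), the new system has a point $q$ in the interior of $Q$ with $\|\rho(q)\|_1\le10N^2$.

*Minimizing over the box.* Let $p^\circ$ minimize

$$\tfrac12\|z(p)_+\|_2^2+\tfrac12\sum_v w_vp_v^2-\langle d,p\rangle$$

over $Q$. The gradient is $-\rho$. So $\rho_v(p^\circ)$ can be positive only at an upper bound, and negative only at a lower bound.

On $S=\{p^\circ>q\}$, monotonicity gives $\sum_S\rho_v(p^\circ)\le\sum_S\rho_v(q)$. The left side is the sum of all positive residuals of $p^\circ$. The set $\{p^\circ<q\}$ controls the negative residuals in the same way. Hence $\|\rho(p^\circ)\|_1\le10N^2$.

*Computing the minimizer.* The dual of the box problem is

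$$\min_{x\ge0,\;y}\ \sum_e\Big(c_ex_e+\frac{x_e^2}2\Big)+\sum_v\Big(\frac{y_v^2}{2w_v}+6R\,\big|d_v-(\operatorname{div}x)_v-y_v\big|\Big).$$

With one extra node, this is a flow problem with quadratic and linear arcs. Polynomially large capacities do not affect its optimum, so (T1) applies. The objective is $1$-strongly convex in $x$, so we obtain the optimal $x^\circ$ to any inverse polynomial accuracy. We then obtain $p^\circ$ to such accuracy, because $p_v^\circ$ is $(d-\operatorname{div}x^\circ)_v/w_v$ clipped to $[-6R,6R]$. In the original system the result has $\operatorname{res}\le10N^2+2\le N^3$. ∎

## Appendix B. Missing Proofs

### B.1 Proof of Proposition 4

We first assume that every $w_v$ is positive. Put

$$\theta=\Delta N^{-\gamma-9},\qquad J=2N^2\Delta/\theta,\qquad k_0=\operatorname{rk}(\theta/N^2)-\operatorname{rk}(3\Delta)\le k.$$

**Step 1: a coarse problem.** Contract the components of $(p,\Delta)$, and define $\beta_K$ and $\pi_K^*$ with reference vector $p$. Give each outer arc infinite capacity and length $\ell_e=3N\Delta-z_e(p)>0$. By (3), an outer arc from $K$ to $K'$ satisfies

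$$\pi^*_K-\pi^*_{K'}\le z^*_e-z_e(p)+2N\Delta\le\ell_e. \tag{11}$$

Add a root. For each $K$ and each $1\le j\le J$, add two arcs of capacity $\theta$:

- a *source arc* from the root to $K$, of cost $-(\beta_K-j\theta)/W_K$;
- a *sink arc* from $K$ to the root, of cost $(\beta_K+j\theta)/W_K$.

We seek a minimum-cost circulation. Some optimal circulation $y$ is a sum of negative cycles through the root, each carrying $\theta$.

Consider such a cycle, using source arc $j$ at $K$ and sink arc $j'$ at $K'$. Then

$$\frac{\beta_K-j\theta}{W_K}-\frac{\beta_{K'}+j'\theta}{W_{K'}}>\operatorname{dist}(K,K'). \tag{12}$$

By (4) and (11), this forces $j\theta<f_K$ or $j'\theta<-f_{K'}$. Since $\sum_K|f_K|<2N^2\Delta$, the circulation $y$ has fewer than $J$ cycles.

**Step 2: solving it.** Call $(K,K')$ a *conflict* if (12) holds with $j=j'=1$. The ends of each cycle of $y$ form a conflict.

Every conflict contains a component with $|f_K|>\theta$. Such a component meets an outer arc with $x_e^*>\theta/N^2$. By (3), there are at most $2k_0$ of these components.

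Build a maximal family of disjoint conflicts. Each new conflict is found by one multi-source run of Dijkstra's algorithm, in which the components already chosen serve only as transit nodes. The chosen components form a set $S$ of size at most $4k_0$ that meets every conflict.

Compute the distances from and to $S$. Replacing the outer arcs by $O(k_0N)$ uncapacitated arcs with these lengths preserves the optimal value.

Solve the reduced problem by capacity scaling for convex costs (Minoux, 1986; Ahuja et al., 1993, Section 14.5). Each bundle of source or sink arcs is treated as one convex arc, whose cost is evaluated in $O(1)$ operations. There are $O(\log J)$ phases. Only the $O(N)$ convex arcs create excess when the scale is halved, so each phase needs $O(N)$ runs of Dijkstra's algorithm. The cost is $\widetilde O((1+k_0)N^2)$.

Expand the solution along shortest paths. One call to (T2) in the residual graph then gives optimal potentials $\pi$ for the full coarse problem, with the root at zero.

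These potentials are complementary to $y$. So $\pi_K-\pi_{K'}\le\ell_e$, with equality where $y_e>0$. Put $\sigma_K=\beta_K-W_K\pi_K$. Source arc $j$ is full if $j\theta<\sigma_K$ and empty if $j\theta>\sigma_K$. The same holds for sink arcs with $-\sigma_K$. No bundle is entirely full. Writing $y$ from now on for the flow on outer arcs only, we obtain

$$|\sigma_K-(\operatorname{div}y)_K|\le\theta,\qquad |\sigma_K|\le2N^2\Delta,\qquad y_e\le2N^2\Delta. \tag{13}$$

**Step 3: a good point lies nearby.** For $v\in K$, set

$$\hat p_v=p_v+\pi_K,\qquad \check p_v=p_v^*+\pi_K-\pi_K^*.$$

The algorithm knows $\hat p$, and $\|\check p-\hat p\|_\infty\le N\Delta$ by (3). Inner tensions at $\check p$ equal $z^*$. Outer tensions at $\check p$ are at most $5N\Delta$, and they are nonnegative where $y_e>0$.

For the analysis, add to each $e\in F$ a reverse arc of cost $-c_e$. The net flow on the pair is then $z_e$, of either sign, and $p^*$ still solves (2).

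Take the flow equal to $x^*$ on inner arcs and to $y$ on outer arcs. With potentials $\check p$, its imbalance at $v\in K$ is

$$w_v(\pi_K^*-\pi_K)+\big(\operatorname{div}(x^*_{\rm outer}-y)\big)_v .$$

By (4), $W_K(\pi^*_K-\pi_K)=\sigma_K-f_K$. So by (13), the imbalances have total absolute value $N^{O(1)}\Delta$, and their sum over each component has absolute value at most $\theta$. Route them along a spanning forest of $F$, leaving at most $\theta$ at one node of each component.

The resulting flow is generated by $\check p$ once the costs are changed by at most $N^{O(1)}\Delta$. It satisfies (2) once $d$ is changed by at most $N\theta$ in $\ell_1$. Apply Lemma 3 to restore the costs. We obtain $\tilde p$ within $N^{O(1)}\Delta$ of $\hat p$, with $\|\rho(\tilde p)\|_1\le N\theta$ in the enlarged graph.

By Lemma 2(a), $\operatorname{err}(\tilde p)\le N\theta$. So $\operatorname{res}(\tilde p)\le2N^2\theta$ in the original graph. Lemmas 13 and 2(c) now produce a vector of error at most $2N^8\theta\le\Delta N^{-\gamma}$.

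**Step 4: vanishing weights.** For general $w$, the vectors $h=p^*-p$, as $p^*$ ranges over the solutions of (2), are described by difference constraints. These are $h_u-h_v\le x_e^*-z_e(p)$, with equality where $x_e^*>0$, together with prescribed values $h_v$ where $w_v>0$. Their right-hand sides are bounded in absolute value by the computable number

$$U=\|z(p)\|_\infty+\Delta+\max_{w_v>0}\Delta/\bar w_v ,$$

where an empty maximum is zero. So we may take $p^*$ with $\|p^*-p\|_1\le N^2U$.

Let $\zeta=\Delta N^{-\gamma-12}$ and $\epsilon=\zeta/(N^2U)$. Replace $(w,d)$ by $(w+\epsilon,\ d+\epsilon p)$. In the new system, $p^*$ has residual at most $\zeta$ in $\ell_1$. By Lemma 2(a), the new optimal flow is within $\zeta$ of $x^*$, and the new optimal potential at $v$ is within $\zeta/(w_v+\epsilon)$ of $p_v^*$.

Hence $p$ has error at most $\Delta+2\zeta\le2\Delta$ in the new system. Apply Steps 1–3 there, with $2\Delta$ and $\gamma+1$. The corresponding value of $k_0$ is at most $k$. In the original system, the output has error at most $2\Delta N^{-\gamma-1}+\zeta\le\Delta N^{-\gamma}$. ∎

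## References

G. Agazzotti, A. Chambolle, and C. W. Royer. A network simplex framework for discrete unbalanced optimal transport. arXiv:2610.13847, 2026.

R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.

A. Bernstein, D. Nanongkai, and C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. *FOCS*, 2022.

M. Blondel, V. Seguy, and A. Rolet. Smooth and sparse optimal transport. *AISTATS*, 2018.

L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022. Full version arXiv:2203.00671.

S. Cosares and D. S. Hochbaum. Strongly polynomial algorithms for the quadratic transportation problem with a fixed number of sources. *Mathematics of Operations Research*, 1994.

M. Essid and J. Solomon. Quadratically regularized optimal transport on graphs. *SIAM Journal on Scientific Computing*, 2018.

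J. T. Fineman. Single-source shortest paths with negative real weights in $\widetilde O(mn^{8/9})$ time. *STOC*, 2024.

A. González-Sanz and M. Nutz. Geometry and convergence of quadratically regularized optimal transport I. arXiv:2609.20400, 2026.

F. Granot and J. Skorin-Kapov. Towards a strongly polynomial algorithm for strictly convex quadratic programs: An extension of Tardos' algorithm. *Mathematical Programming*, 1990.

D. R. Karger, P. N. Klein, and R. E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *Journal of the ACM*, 1995.

G. Z. Li, J. Li, and J. Zhang. Bellman–Ford in almost-linear time for dense graphs. arXiv preprint, 2026.

M. Minoux. Solving integer minimum cost flows with separable convex cost objective polynomially. *Mathematical Programming Study*, 1986.

Q. M. Nguyen, H. H. Nguyen, Y. Zhou, and L. M. Nguyen. On unbalanced optimal transport: Gradient methods, sparsity and approximation error. *Journal of Machine Learning Research*, 24, 2023.

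J. B. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Operations Research*, 1993.

L. A. Végh. A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. *SIAM Journal on Computing*, 2016. arXiv:1110.4882.
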